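# Recurring Costs in AgentUCT: Exact Forecasts Can Give Linear Regret and Sampled Forecasts Polynomial Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

AgentUCT subtracts a forecast of the next evaluation's bill from the UCT index. Its logarithmic regret bound needs every priced resource to end up in a cache. We study fixed finite trees with fixed rewards on which part of each workflow's bill recurs. An exact forecast acts as a worst-case price: barring ties, search settles on the workflow obtained by charging each branch the largest bill below it. Regret can then be linear with three workflows. We also analyze forecasts built from $m$ fresh samples of AgentUCT's historical completion law, on depth-$D$ trees with distinct net values. For every fixed $m$, the sample mean has worst-case regret $\Theta(T^{1-1/D}\log^{1/D}T)$. Among forecasts within the range of the sampled bills, the maximum has the optimal worst-case exponent, $(m^{D-1}-1)/(m^D-1)$ for $m\ge2$. Order $\log T/\log\log T$ samples restore logarithmic regret, and some instances require that many. All rates are asymptotic and almost sure, with constants that may depend on the instance and the run.

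## 1 Introduction

Some execution work is paid at every evaluation. A stage may lack a checkpoint, or its output may be unfit for reuse. AgentUCT (Li et al., 2026) includes such recurring work in its execution model and its pricing target. Its $O(\log T)$ regret theorem prices only cold work, which disappears once all prefixes are cached. Recurring penalties are explicitly left outside that theorem.

An extension looks plausible. Li et al. show that omitting recurring work from a forecast can cause linear net regret. They take the conditional mean of the next complete bill as their target. For cold work, they estimate it from sixteen completions drawn from a law fitted to past search paths.

We show that the logarithmic rate fails on recurring bills, both for this target and for this sampler, even when every workflow's bill is known. The two failures have one cause. A branch is priced whenever its parent is visited, but its statistics change only when it is selected.

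The results concern AgentUCT's index on a fixed finite tree as $T\to\infty$:

- **A limit law for accurate forecasts.** Barring ties, they lead search to the same workflow as worst-case prices. On a three-workflow tree with exactly priced terminals, every bounded forecaster with cumulative squared error $o(\log T)$ has linear regret.
- **Tight rates for sampled forecasts.** For distinct net values, we give matching almost-sure bounds for the sample mean and for the best forecast within the sampled range. A recursion computes the regret exponent of every generic instance under a fixed rule for combining samples.
- **The sample size that restores the guarantee.** For distinct net values, order $\log T/\log\log T$ samples per decision suffice. This order is necessary on a tree of depth two.

On every instance used for these lower bounds, UCT without prices has logarithmic regret in both quality and net value.

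## 2 Recurring Work and Tree Allocation

### 2.1 Cold bills and recurring bills

Let $\mathcal T$ be a finite tree with root $\varnothing$, depth at most $D$ and at least two leaves. Its leaves $\mathcal X$ are the terminal workflows, and $\mathcal X(u)$ denotes those below node $u$. Terminal $x$ has fixed quality $f(x)\in[0,1]$ and fixed recurring bill $h(x)\ge0$. Evaluation $t$ completes a terminal $x_t$ and pays $h(x_t)$ plus a cold bill. Cold resources persist, so their bills total at most a constant $W$.

Fix a price coefficient $\gamma>0$ and define the net value $g=f-\gamma h$. Net regret and quality regret are

$$
R(T)=\sum_{t\le T}\big[\max g-g(x_t)\big],\qquad
R_Q(T)=\sum_{t\le T}\big[\max f-f(x_t)\big].
$$

Up to $\gamma W$, $R(T)$ is the own-cache net regret of Li et al., with cost weight $\gamma$, against a policy that repeats a net-optimal terminal.

### 2.2 Allocation and forced exploration

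Each evaluation descends from the root. At a node with an unexpanded child, it expands one such child and completes a terminal by an arbitrary rollout. At any other internal node $p$, it selects the child $u$ maximizing

$$
I_t(u)=Q_t(u)+e_t(u)-\gamma\widehat b_t(u),\qquad
e_t(u)=c\sqrt{\frac{\log(N_t(p)+1)}{N_t(u)}}. \tag{1}
$$

Here $c>0$, and ties follow a fixed order. The quality $f(x_t)$ is backed up through the expanded nodes on the path to $x_t$. We call this a *visit* to each of them. The count $N_t(u)$ and mean $Q_t(u)$ cover visits before evaluation $t$. We call $\widehat b_t(u)$ the *quote* of $u$ and always assume $0\le\gamma\widehat b_t(u)\le H$ for some constant $H$.

Let $Y_u(n)$ be the count of $u$ after $n$ visits to its parent. The first part of the next lemma is an asymptotic form of the exploration lemma of Li et al.

**Lemma 1 (Forced and limited exploration).** *On every run, each node is visited infinitely often. For every non-root node $u$:*

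*(a) $Y_u(n)\ge\kappa\log n$ for all large $n$, where $\kappa=c^2/(2(H+2)^2)$.*

*(b) For $\varepsilon>0$, at most $c^2\varepsilon^{-2}\log(n+1)$ of the first $n$ visits to its parent select $u$ through (1) with $e_t(u)\ge\varepsilon$.*

The tree is therefore fully expanded from some finite time $\tau$. From then on, cold bills vanish and every recurring bill has been observed. The quote rules below apply from time $\tau$. Earlier quotes may be arbitrary within their bound.

Node $u$ *settles on* $x\in\mathcal X(u)$ if $N_t(x)/N_t(u)\to1$. In that case $Q_t(u)\to f(x)$.

Constants in $O,\Omega,\Theta,\lesssim$ and $\asymp$ may depend on the instance and the run. Our almost-sure lower bounds pass to expected regret by Fatou's lemma.

## 3 Three Prices for a Complete Evaluation

The **exact quote** is $\widehat b_t(u)=h(\nu_t(u))$, where $\nu_t(u)$ is the terminal that the traversal would reach from $u$. Rule (1) defines $\nu_t$ from the leaves upward. This quote is the conditional-mean target of Li et al., and it predicts the bill without error.

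The other two prices use their historical completion law. Let $n_t(v)$ count earlier evaluations ending in $\mathcal X(v)$, and let $K_p$ be the number of children of $p$. Then

$$
\rho_t(x\mid u)=\prod_{(p,v)\text{ on the path from }u\text{ to }x}
\frac{n_t(v)+1/K_p}{n_t(p)+1}. \tag{2}
$$

The **integrated quote** is $\sum_x\rho_t(x\mid u)h(x)$.

An **$m$-sample quote** draws $m$ terminals from $\rho_t(\cdot\mid u)$ at each visit to the parent of $u$. All draws are independent given the past. It then quotes any number between the smallest and largest sampled bills. This choice may use the instance and the entire history. The sample mean with $m=16$ is the estimator of Li et al., applied to recurring bills.

**Table 1.** Worst-case net regret for depth at most $D$, with $D\ge2$ and distinct net values. Each upper bound holds almost surely on every such instance. Each lower bound holds on some fixed instance.

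| Quote | Regret | Theorem |
|---|---|---|
| Exact | $\Theta(T)$ | 2 |
| Mean of a fixed number of samples | $\Theta(T^{1-1/D}\log^{1/D}T)$ | 3 |
| Best $m$-sample quote, fixed $m\ge2$ | $\Theta(T^{\theta}\log^{1-\theta}T)$, $\ \theta=\frac{m^{D-1}-1}{m^D-1}$ | 3 |
| Mean of $\omega(\log n/\log\log n)$ samples at visit $n$ | $\Theta(\log T)$ | 5 |
| Integrated | $\Theta(\log T)$ | 5 |

## 4 Whole-Tree Limits under Accurate Forecasts

Let $M(u)=\max_{x\in\mathcal X(u)}h(x)$. Define a terminal $\bar x(u)$ by backward induction, starting from $\bar x(x)=x$. At an internal node $p$, put $\bar x(p)=\bar x(u^\circ)$, where the child $u^\circ$ maximizes

$$
w(u)=f(\bar x(u))-\gamma M(u). \tag{3}
$$

**Theorem 1 (Accurate prices act as worst-case prices).** *Assume that every maximizer in (3) exceeds its siblings by at least $\delta>0$, and let $0\le2\gamma\varepsilon<\delta$. Suppose that at all sufficiently late decisions,*

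$$
\widehat b_t(u)\le M(u)+\varepsilon\ \text{ for every child},\qquad
\widehat b_t(u)\ge h(x_t)-\varepsilon\ \text{ for the selected child}. \tag{4}
$$

*Then at most $T^{o(1)}$ of the first $T$ evaluations differ from $\bar x(\varnothing)$. In particular,*

$$
R(T)/T\longrightarrow\max g-g(\bar x(\varnothing)).
$$

Exact quotes satisfy (4) with $\varepsilon=0$.

### 4.1 An expensive trial freezes its branch

Every branch must occasionally try its most expensive terminal. An accurate quote announces this trial when it is next in line. If the parent declines, the branch's statistics stay fixed and the same trial remains next. The branch waits until its bonus covers the difference, which takes time exponential in its count.

Appendix B shows that, at any depth, the next expensive trial arrives in less than exponential time. The branch therefore never makes up the delay.

**Corollary 1 (Collapse to next-stage pricing).** *Let $\mathcal X=A_1\times\dots\times A_D$ and $h(a_1,\dots,a_D)=\sum_i h_i(a_i)$, with $h_i\ge0$ and unique maximizers in (3). The root settles on the same terminal under exact quotes as under quotes that contain only the next stage's bill $h_i(a_i)$.*

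**Proof.** Among siblings, $M(u)$ and the next stage's bill differ by a common constant, so they produce the same choices. Both $M(u)$ and the exact quote satisfy (4). ∎

### 4.2 The forecast error needed for sublinear regret

Give the root a terminal child $x^0$ and a child $u$ with terminals $x^+,x^-$. Set

$$
f(x^+)=1,\quad f(x^-)=f(x^0)=0,\qquad
h(x^+)=h(x^0)=0,\quad\gamma h(x^-)=2. \tag{5}
$$

The best workflow has no recurring bill. With the setting $\gamma=2/C_{\rm ref}$ of Li et al., the only recurring bill equals their reference cost $C_{\rm ref}$. Let $u_t$ be the selected root child, and define the cumulative forecast error

$$
L(T)=\sum_{\tau\le t\le T}\big(\widehat b_t(u_t)-h(x_t)\big)^2.
$$

**Theorem 2 (Accuracy forces linear regret).** *On instance (5), take any bounded quotes that price the three terminals exactly from time $\tau$. If $L(T)=o(\log T)$, then $R(T)\ge R_Q(T)=(1-o(1))T$. The threshold is sharp: the integrated quote has $L(T)=O(\log T)$ and $R(T)=O(\log T)$.*

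**Proof.** Consider evaluations of $x^-$ between times $\tau$ and $T$. At most $16L(T)/h(x^-)^2$ of them have $\widehat b_t(u)\le\frac34h(x^-)$.

At each of the others, $1+e_t(u)-\frac32\ge I_t(x^0)\ge0$. Hence $N_t(u)\le4c^2\log(T+1)$. Selecting $x^-$ over $x^+$ requires $e_t(x^-)\ge3$, so Lemma 1(b) bounds the number of these evaluations by $O(\log\log T)$. Lemma 1(a) now gives

$$
\kappa\log N_{T+1}(u)\le N_{T+1}(x^-)=O\big(L(T)+\log\log T\big).
$$

If $L(T)=o(\log T)$, then $x^+$ receives only $T^{o(1)}$ evaluations.

For the integrated quote, Theorem 5(a) below shows that $O(\log T)$ evaluations differ from $x^+$. Each has bounded error. An evaluation of $x^+$ at time $t$ has error $O(\log t/t)$, and these errors are square summable. ∎

## 5 Whole-Tree Rates under Sampled Forecasts

Throughout this section, net values are distinct. Let $\Delta>0$ be their smallest difference. Write $x^*(u)$ for the net-optimal terminal below $u$, and $G(u)=g(x^*(u))$. A sample from $u$ is *typical* if it equals $x^*(u)$.

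For an integer $j\ge1$, define

$$
\theta_1(j)=0,\qquad
\theta_d(j)=\frac1{1+j(1-\theta_{d-1}(j))},\qquad
\psi_{d,j}(n)=n^{\theta_d(j)}(\log n)^{1-\theta_d(j)}. \tag{6}
$$

Thus $\theta_d(1)=1-1/d$, and $\theta_d(j)=(j^{d-1}-1)/(j^d-1)$ for $j\ge2$.

**Theorem 3 (Tight rates for a fixed sample size).** *Fix $D\ge2$ and $m\ge1$. The following bounds hold almost surely.*

*(a) On every instance with depth at most $D$ and distinct net values, every $m$-sample quote has $R(T)=O(\psi_{D,1}(T))$. The sample maximum has $R(T)=O(\psi_{D,m}(T))$.*

*(b) There is such an instance, with $D+1$ terminals, on which the sample mean has $R(T)=\Omega(\psi_{D,1}(T))$ and every $m$-sample quote has $R(T)=\Omega(\psi_{D,m}(T))$. The same lower bounds hold for $R_Q(T)$.*

The unbiased mean therefore has the worst rate in its class, whatever the fixed sample size. For $m=16$ and trees of depth nine, its worst-case exponent is $8/9$. The maximum has exponent below $1/16$.

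### 5.1 A ladder of quality and cost

Let $s=1/(2D)$ and $0<\Delta\le s/2$. The *ladder* has terminals $z_0,\dots,z_D$. Put $p_0=z_0$, give $p_d$ the children $z_d$ and $p_{d-1}$, and take $p_D$ as the root. Set

$$
f(z_d)=d(s+\Delta),\qquad \gamma h(z_d)=ds,\qquad\text{so that}\quad g(z_d)=d\Delta. \tag{7}
$$

Theorem 3(b) uses $\Delta=s/(2m)$. Each rung is slightly better in net value than the one below it, and each atypical sample is cheaper than the typical one.

The recursion (6) comes from a balance, made precise in Appendix C. Suppose $p_{d-1}$ has $y$ visits, about $y^{\theta_{d-1}}$ of them atypical. If $j$ cheap samples reverse the comparison with $z_d$, each visit to $p_d$ selects $p_{d-1}$ with probability about $y^{-j(1-\theta_{d-1})}$. After $n$ visits, this gives $y\approx n\,y^{-j(1-\theta_{d-1})}$. Mistakes at one level supply the cheap samples for the level above.

### 5.2 The exponent of a generic instance

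Suppose the quote is a fixed function $\phi$ of the $m$ sampled bills, such as their mean. A tuple $\sigma\in\mathcal X(u)^m$ has *score*

$$
V_u(\sigma)=f(x^*(u))-\gamma\phi\big(h(\sigma_1),\dots,h(\sigma_m)\big).
$$

Call the instance *generic* if net values are distinct and no two siblings share a score. For given $h$ and $\phi$, this excludes finitely many hyperplanes of quality tables.

Define rational numbers $\beta_p(x)$ from the leaves upward, starting with $\beta_x(x)=1$. Order the children $u_1,\dots,u_K$ of $p$ by decreasing $G$. Put $r_i(\sigma)=\sum_{k=1}^m(1-\beta_{u_i}(\sigma_k))$. For $i=1,\dots,K$ in turn, set

$$
\alpha_i=\max\left\{0,\ \max_{\sigma^1,\dots,\sigma^i}
\frac{1-\sum_{l<i}\alpha_l\,r_l(\sigma^l)}{1+r_i(\sigma^i)}\right\},
\qquad \beta_p(x)=\alpha_i\beta_{u_i}(x)\quad(x\in\mathcal X(u_i)). \tag{8}
$$

The inner maximum runs over *admissible* choices of $\sigma^l\in\mathcal X(u_l)^m$. These satisfy $V_{u_i}(\sigma^i)\ge G(u_i)$ and $V_{u_i}(\sigma^i)>V_{u_l}(\sigma^l)$ for all $l<i$. If there are none, $\alpha_i=0$.

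**Theorem 4 (Exact exponents).** *For a fixed $m$-sample rule $\phi$ and a generic instance, almost surely $N_t(x)=N_t(p)^{\beta_p(x)+o(1)}$ for all $p$ and $x\in\mathcal X(p)$. Consequently,*

$$
\frac{\log R(T)}{\log T}\longrightarrow\max_{x\ne x^*(\varnothing)}\beta_\varnothing(x).
$$

### 5.3 The sample size that restores logarithmic regret

Now let the $n$th visit to a node draw $m(n)\ge1$ samples per child, for a nondecreasing function $m$. Put $\Lambda=\gamma\max_x h(x)/\Delta$.

**Theorem 5 (Sample-size threshold).**

*(a) On every instance with distinct net values, the integrated quote has $R(T)=O(\log T)$. The sample mean has the same bound almost surely if $m(n)\ge13\Lambda\log n/\log\log n$ for all large $n$.*

*(b) On a ladder of depth two, suppose a quote within the sampled range has $R(T)=O(\log T)$ with positive probability. Then*

$$
m(T)\ge(1-o(1))\frac{\log T}{\log\log T}.
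$$

*For the sample mean, this lower bound is multiplied by $\Lambda/4$.*

For the mean, the two bounds match in both $T$ and $\Lambda$, up to an absolute constant.

## 6 Related Work

**Lower bounds for tree search.** UCT is due to Kocsis and Szepesvári (2006). Coquelin and Munos (2007) exhibit tower-length transients on a chain, and Orseau and Munos (2024) correct and extend that analysis. Our ladder has the shape of their chain. Their UCT bounds concern the delay before logarithmic growth begins, whereas ours change the growth rate on a fixed instance. The closest result is the linear-regret example of Li et al. (2026), in which the forecast omits part of the bill. Our lower bounds apply to forecasts that include all of it. Lee et al. (2018) back up mean costs in constrained tree search, and the integrated quote is a smoothed form of that design.

**Frozen arms and resampled indices.** That a frozen arm is governed by its lowest index is the idea behind the prevailing charge of Weber (1992). Agarwal et al. (2017) describe how a master algorithm can starve an exploring base learner. Theorem 1 adds the recurrence estimate needed to identify the resulting limit at every depth. Kveton et al. (2019) analyze arm indices redrawn from their histories. They bound pulls by the time an index's upper tail falls below the inverse horizon. Our balance uses a related principle, in a setting where the tail at each node is generated by the search below it.

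## 7 Discussion

The cold-cost theorem of Li et al. remains intact, and our results mark the limits of extending it. Their RAG experiments use no recurring forecast, and their GSM8K experiments use a growing tree with a different predictor. We make no claim about those experiments or their budgets.

The lower bounds concern index (1). With fixed rewards, a different algorithm could evaluate every terminal once and then commit. However, Theorems 1, 3, 4 and 5 use rewards only through boundedness and the convergence of $Q_t$ at settled nodes. They therefore also hold almost surely for independent, identically distributed returns in $[0,1]$ with mean $f(x)$ at each terminal.

We do not bound transients, prove upper bounds in expectation or classify tied instances.

## 8 Conclusion

With recurring bills, logarithmic regret depends on how the completion forecast is formed. The exact next bill can freeze the best branch, and a fixed number of historical samples can amplify mistakes at every level. For distinct net values, integrating the historical law or slowly increasing the sample size restores the logarithmic rate.

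## Supplementary Guide

Appendix A proves Lemma 1 and records the sampling facts. Appendix B proves Theorem 1. Appendices C, D and E prove Theorems 3, 4 and 5. A statement about *late* visits holds for all but finitely many visits of the run.

## A Exploration and Sampling Identities

### A.1 Proof of Lemma 1

Suppose $p$ has $K$ children and is visited infinitely often. After $n$ visits, some child $v$ has count at least $(n-1)/K$. Let $t$ be the time of its latest selection. For large $n$,

$$
n/(2K)\le N_t(v)\le N_t(p)\le n.
$$

Hence $e_t(v)\le1$ and $I_t(v)\le2$. Index maximality gives $e_t(u)\le H+2$ for every child $u$. Therefore

$$
Y_u(n)\ge N_t(u)\ge\frac{c^2\log(n/(2K))}{(H+2)^2}\ge\kappa\log n.
$$

Induction from the root proves (a) and shows that all nodes are visited infinitely often.

For (b), each selection in question has $1\le N_t(u)\le c^2\varepsilon^{-2}\log(n+1)$ and increases $N_t(u)$ by one. ∎

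### A.2 Historical Laws and Event Counts

Only the finitely many expansion events can make $n_t(u)$ differ from $N_t(u)$. Since all counts diverge, the product (2) telescopes to

$$
\rho_t(x\mid u)=(1+o(1))\,N_t(x)/N_t(u). \tag{9}
$$

When net values are distinct, let $B_t(u)$ be the total count of the terminals below $u$ other than $x^*(u)$. Let $q_t(u)$ be the probability of an atypical sample from $u$. Then

$$
q_t(u)=(1+o(1))\,B_t(u)/N_t(u),\qquad R(T)\asymp B_{T+1}(\varnothing). \tag{10}
$$

If $v$ is the child of $p$ containing $x^*(p)$, then

$$
B_t(p)\le B_t(v)+\sum_{u\ne v}N_t(u), \tag{11}
$$

where the sum runs over the other children of $p$.

We use Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, Theorem 12.15). For adapted events $A_k$, let $Z(n)$ count those occurring up to $n$, and let $\Pi(n)$ sum their conditional probabilities. Almost surely, either both sequences are bounded or $Z(n)/\Pi(n)\to1$. In particular,

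$$
1+Z(n)\asymp1+\Pi(n). \tag{12}
$$

We apply (12) along the visits to a fixed node, conditioning on everything before its samples are drawn. Events before time $\tau$ are taken to be empty.

## B Proof of the Limit Law

### B.1 A Subexponential Scale

We use a standard scale of logarithmico-exponential functions (Hardy, 1910). For large real $n$, put

$$
E_0(n)=2n,\qquad E_{i+1}(n)=\exp E_i(\log n).
$$

Each $E_i$ is eventually increasing, and eventually

$$
n\le E_i(n)\le e^n,\qquad E_i(E_i(n))\le E_{i+1}(n).
$$

For $i=0$, these inequalities read $n\le2n\le e^n$ and $4n\le n^2$. Conjugation by $\exp$ carries each inequality from $i$ to $i+1$.

Call a function tending to infinity *tame* if some $E_i$ eventually bounds it. Polynomials are tame, and so are compositions of tame functions. If $F$ is tame, then $\exp F(\log n)$ is tame. Every fixed power of $F$ is also eventually below $\exp$, so $F(\log n)=n^{o(1)}$.

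### B.2 Joint Induction on Frequency and Recurrence

We prove two statements about every node $p$, by induction on height:

1. $N_t(p)-N_t(\bar x(p))\le N_t(p)^{o(1)}$.
2. For some $i$ and all large $n$, every terminal below $p$ is evaluated at a visit to $p$ numbered in $(n,E_i(n)]$.

Both hold at a terminal. Let $p$ be internal, and choose one function $E=E_i$ that satisfies statement 2 for all its children. Statement 1 gives $Q_t(u)\to f(\bar x(u))$ for each child $u$.

**Frequency.** Fix a child $u\ne u^\circ$ and a terminal $z\in\mathcal X(u)$ with $h(z)=M(u)$. At a late evaluation of $z$, index maximality and (4) give

$$
w(u)+\gamma\varepsilon+e_t(u)\ge w(u^\circ)-\gamma\varepsilon-o(1).
$$

Thus $e_t(u)\ge(\delta-2\gamma\varepsilon)/2$, and so $N_t(u)=O(\log N_t(p))$.

Consequently there is a constant $C$ with the following property for large $n$. During the first $n$ visits to $p$, every visit to $u$ that evaluates $z$ has number at most $k=\lceil C\log n\rceil$. By statement 2, some visit to $u$ numbered in $(k,E(k)]$ evaluates $z$. That visit must come after the $n$th visit to $p$. Hence

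$$
Y_u(n)\le\ell(n):=\big\lceil E(\lceil C\log n\rceil)\big\rceil=n^{o(1)}.
$$

Summing over $u\ne u^\circ$ and using statement 1 for $u^\circ$ proves statement 1 for $p$.

**Recurrence.** We now have $n/2\le Y_{u^\circ}(n)\le n$ for large $n$. The visits to $u^\circ$ numbered in $(n,E(n)]$ therefore occur at visits to $p$ numbered in $(n,\lceil2E(n)\rceil]$.

For $u\ne u^\circ$, put $n'=\lceil\exp(E(\ell(n))/\kappa)\rceil$. Lemma 1(a) gives $Y_u(n')\ge E(\ell(n))$, while $Y_u(n)\le\ell(n)$. So the visits to $u$ numbered in $(\ell(n),E(\ell(n))]$ occur at visits to $p$ numbered in $(n,n']$.

Each of these windows evaluates every terminal below its child. Both $\lceil2E(n)\rceil$ and $n'$ are tame in $n$, which proves statement 2 for $p$. Statement 1 at the root is Theorem 1. ∎

**Polynomial bonuses.** Polynomial exploration (Shah et al., 2020) does not remove the effect. Replace $\log(N_t(p)+1)$ in (1) by $(N_t(p)+1)^\xi$, with $0<\xi<1$. The proof of Lemma 1 then gives bounds of order $n^\xi$. The induction above works with a linear $E$, because $\ell(n)=O(n^\xi)$ and $n'=O(n)$. All but $O(T^\xi)$ evaluations go to the same terminal $\bar x(\varnothing)$.

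## C Proof of the Fixed-Sample Rates

For a given $j$, abbreviate $\theta_d=\theta_d(j)$ and $\psi_d=\psi_{d,j}$. For $d\ge2$, put $r=j(1-\theta_{d-1})$. Then

$$
\theta_d=1/(1+r),\qquad r\theta_d=1-\theta_d,\qquad\theta_{d-1}<\theta_d<1.
$$

### C.1 Upper Bounds

Take $j=1$ for a general quote and $j=m$ for the maximum. In either case, a quote below $h(x^*(u))$ requires at least $j$ atypical samples from $u$.

We show by induction that $B_t(p)=O(\psi_d(N_t(p)))$ whenever $p$ has height at most $d$. Terminals have $B_t=0$. Let $p$ have height $d\ge1$, and let $v$ be its child containing $x^*(p)$. By induction, each child $u$ settles on $x^*(u)$.

A late selection of $u\ne v$ has at least one of three types:

1. $e_t(u)\ge\Delta/2$.
2. Some sample from $v$ is atypical.
3. At least $j$ samples from $u$ are atypical.

Indeed, otherwise $I_t(u)\le G(u)+\Delta/2+o(1)$ and $I_t(v)\ge G(v)-o(1)$, so $u$ is not selected.

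Type 1 occurs $O(\log n)$ times in $n$ visits, by Lemma 1(b). If $d=1$, the other types are impossible and the claim follows. For $d\ge2$, induction and (10) give, for every child $u$,

$$
q_t(u)\lesssim\big(\log N_t(u)/N_t(u)\big)^{1-\theta_{d-1}}. \tag{13}
$$

The conditional probabilities of types 2 and 3 thus tend to zero. By (12), $Y_v(n)\sim n$. Applying (12) and (13) again, the number of type 2 selections is

$$
O\Big(\sum_{k\le n}(\log k/k)^{1-\theta_{d-1}}\Big)
=O(\psi_{d-1}(n)\log n)=O(\psi_d(n)).
$$

Fix $u\ne v$. Let $\pi_k$ be the conditional probability that visit $k$ makes a type 3 selection of $u$. Let $k_0$ be the largest $k\le n$ with $Y_u(k-1)\le\psi_d(n)$. At most $\psi_d(n)+1$ selections of $u$ occur through visit $k_0$, so (12) gives

$$
\sum_{k\le k_0}\pi_k=O(\psi_d(n)).
$$

For $k_0<k\le n$, the count of $u$ lies between $\psi_d(n)$ and $n$. Hence

$$
\pi_k\le\binom mj q_t(u)^j
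\lesssim\Big(\frac{\log n}{\psi_d(n)}\Big)^{r}
=\Big(\frac{\log n}{n}\Big)^{1-\theta_d}
=\frac{\psi_d(n)}{n}.
$$

Thus $\sum_{k\le n}\pi_k=O(\psi_d(n))$, and (12) bounds the type 3 selections by the same order. We conclude that $Y_u(n)=O(\psi_d(n))$. Inequality (11) closes the induction, and (10) gives Theorem 3(a). ∎

### C.2 Lower Bounds

On the ladder, let $F_d(n)$ be the count of $p_{d-1}$ after $n$ visits to $p_d$. Fix $d\ge2$ and suppose that $p_{d-1}$ settles on $z_{d-1}$.

A typical sample from $p_{d-1}$ has $\gamma h=(d-1)s$, and an atypical one has $\gamma h\le(d-2)s$. Put

$$
j=m\ \text{ for a general quote},\qquad
j=\lceil2m\Delta/s\rceil\le m\ \text{ for the mean}. \tag{14}
$$

If the first $j$ samples are atypical, then $\gamma\widehat b_t(p_{d-1})\le(d-1)s-2\Delta$. In that event,

$$
I_t(p_{d-1})\ge(d+1)\Delta-o(1),\qquad I_t(z_d)=d\Delta+e_t(z_d).
$$

At a late visit, either $p_{d-1}$ is selected or $z_d$ is selected with bonus at least $\Delta/2$. By Lemma 1, the latter happens $O(\log n)=O(F_d(n))$ times. Let $q^{(k)}$ denote $q_t(p_{d-1})$ at visit $k$ to $p_d$. Then (12) yields

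$$
F_d(n)\gtrsim\sum_{n/2<k\le n}\big(q^{(k)}\big)^{j}. \tag{15}
$$

This argument also allows $m$, and hence $j$, to depend on $k$.

Now fix $m$ and take $\Delta=s/(2m)$, so that $j=1$ for the mean. Section C.1 shows that every $p_d$ settles on $z_d$. We prove $F_d(n)\gtrsim\psi_d(n)$ by induction. Lemma 1(a) is the case $d=1$.

For $d\ge2$, we have $B_t(p_{d-1})=F_{d-1}(y)+O(1)$, where $y=N_t(p_{d-1})$. By induction and (10),

$$
q_t(p_{d-1})\gtrsim(\log y/y)^{1-\theta_{d-1}}.
$$

The right side is eventually decreasing in $y$, and $y\le F_d(n)$ throughout the sum in (15). Therefore

$$
F_d(n)^{1+r}\gtrsim n\,(\log F_d(n))^r.
$$

This first gives $F_d(n)\gtrsim n^{\theta_d}$, so $\log F_d(n)\gtrsim\log n$. Substituting back gives $F_d(n)\gtrsim\psi_d(n)$.

Every evaluation through $p_{D-1}$ loses at least $\Delta$ in net value and $s+\Delta$ in quality. This proves Theorem 3(b). ∎

## D Proof of the Exponent Recursion

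We induct on the height of $p$, the terminal case being immediate. Write $Y_i=Y_{u_i}$. It suffices to prove $Y_i(n)=n^{\alpha_i+o(1)}$, which we do by a second induction on $i$.

**Reduction to scores.** By Section C.1, each child settles on its net-optimal terminal. Its index is therefore its score plus its bonus plus $o(1)$. Call the child with the largest score the *leader*. There are finitely many scores, and siblings share none. A late visit can select a non-leader only if that child's bonus is at least half the smallest score gap between siblings. By Lemma 1(b), this happens $O(\log n)$ times.

Let $\pi_i(k)$ be the conditional probability that $u_i$ leads at visit $k$. Lemma 1(a) and (12) give

$$
Y_i(n)\asymp\log n+\sum_{k\le n}\pi_i(k). \tag{16}
$$

**The probability of leading.** By (9) and the height induction, child $u_l$ draws the tuple $\sigma$ at visit $k$ with probability $k^{o(1)}Y_l(k)^{-r_l(\sigma)}$. Its all-typical tuple has score $G(u_l)$ and probability tending to one.

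Up to a constant factor, $\pi_i(k)$ is the largest probability of a joint outcome in which $u_i$ leads. Take any such outcome. If the score of $u_i$ is below $G(u_i)$, make its tuple all-typical. Then make the tuple of every $u_l$ with $l>i$ all-typical. Child $u_i$ still leads, and at a late visit the probability has not decreased. The first $i$ tuples are now admissible.

Conversely, any admissible choice, completed by all-typical tuples, makes $u_i$ lead. Using $Y_l(k)=k^{\alpha_l+o(1)}$ for $l<i$, we obtain

$$
\pi_i(k)=k^{o(1)}\max_{(a,r)}k^{-a}Y_i(k)^{-r}. \tag{17}
$$

The maximum runs over the pairs $a=\sum_{l<i}\alpha_l r_l(\sigma^l)$ and $r=r_i(\sigma^i)$ of admissible choices. If there are none, then $\pi_i=0$ and (16) gives $Y_i(n)\asymp\log n$, as required.

**Solving the balance.** Restrict the sum in (16) to $n/2<k\le n$. For every pair $(a,r)$, equation (17) gives $Y_i(n)^{1+r}\ge n^{1-a-o(1)}$. Since also $Y_i(n)\ge1$, we have $Y_i(n)\ge n^{\alpha_i-o(1)}$.

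For the reverse bound, fix $\alpha>\alpha_i$. Then $\alpha>0$, and $a+r\alpha>1-\alpha$ for every pair. By (17), each late visit with $Y_i(k)\ge k^\alpha$ has $\pi_i(k)\le k^{\alpha-1}$.

Let $k_0\le n$ be the last visit with $Y_i(k_0)<k_0^\alpha$, or zero if there is none. By (16), the probabilities through $k_0$ sum to $O(n^\alpha)$. The remaining ones sum to at most $O(1)+\sum_{k\le n}k^{\alpha-1}=O(n^\alpha)$. Applying (16) once more gives $Y_i(n)=O(n^\alpha)$.

Both inductions are complete. The regret formula follows from (10). ∎

## E Proof of the Sample-Size Threshold

### E.1 Sufficiency

We prove $B_t(p)=O(\log N_t(p))$ by induction on height. At a late visit $n$ to $p$, induction, (10) and Lemma 1(a) give, for every child $u$,

$$
q_t(u)=O\big(\log N_t(u)/N_t(u)\big)\le(\log n)^{-1/2}.
$$

We claim that every late quote satisfies

$$
\gamma\,\big|\widehat b_t(u)-h(x^*(u))\big|\le\Delta/4. \tag{18}
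$$

For the integrated quote, this follows from $q_t(u)\to0$. It is also immediate if $\Lambda=0$.

For the mean with $\Lambda>0$, put $\zeta=1/(4\Lambda)$ and $m=m(n)$. Failure of (18) requires more than $\zeta m$ atypical samples. For large $n$, its conditional probability is at most

$$
2^m q_t(u)^{\zeta m}\le\exp\big(-\tfrac13\zeta m\log\log n\big)\le n^{-13/12}.
$$

These probabilities are summable, so (12) proves the claim.

Let $v$ be the child containing $x^*(p)$. Under (18), a late selection of $u\ne v$ requires $e_t(u)\ge\Delta/2-o(1)$. Lemma 1(b) gives $Y_u(n)=O(\log n)$, and (11) closes the induction. ∎

### E.2 Necessity

On the depth-two ladder, the children of $p_1$ are terminals and are quoted exactly. By Lemma 1(b), $p_1$ settles on $z_1$. Hence (15) applies with the nondecreasing function $j(k)$ given by (14).

Since $N_t(z_0)\to\infty$, equation (10) gives $q_t(p_1)\ge1/N_t(p_1)$ at late visits. Therefore $F_2(T)\gtrsim T\,F_2(T)^{-j(T)}$, and

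$$
R(T)\ge\Delta F_2(T)\gtrsim T^{1/(j(T)+1)}\quad\text{almost surely}.
$$

If $R(T)=O(\log T)$ with positive probability, it follows that

$$
j(T)\ge(1-o(1))\frac{\log T}{\log\log T}.
$$

For a general quote, $j=m$. For the mean, $\Lambda=2s/\Delta$ gives $j=\lceil4m/\Lambda\rceil$. This proves both bounds. ∎

## References

Agarwal, A.; Luo, H.; Neyshabur, B.; and Schapire, R. E. 2017. Corralling a Band of Bandit Algorithms. In *COLT*.

Coquelin, P.-A.; and Munos, R. 2007. Bandit Algorithms for Tree Search. In *UAI*.

Hardy, G. H. 1910. *Orders of Infinity*. Cambridge University Press.

Kocsis, L.; and Szepesvári, C. 2006. Bandit Based Monte-Carlo Planning. In *ECML*.

Kveton, B.; Szepesvári, C.; Vaswani, S.; Wen, Z.; Ghavamzadeh, M.; and Lattimore, T. 2019. Garbage In, Reward Out: Bootstrapping Exploration in Multi-Armed Bandits. In *ICML*.

Lee, J.; Kim, G.-H.; Poupart, P.; and Kim, K.-E. 2018. Monte-Carlo Tree Search for Constrained POMDPs. In *NeurIPS*.

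Li, Y.; Liu, H.; Shao, D.; et al. 2026. Agent-UCT: Upper Confidence Bounds Applied to Trees for Cost-Aware Agentic Workflow Optimization. arXiv:2607.24162.

Orseau, L.; and Munos, R. 2024. Super-Exponential Regret for UCT, AlphaGo and Variants. arXiv:2405.04407.

Shah, D.; Xie, Q.; and Xu, Z. 2020. Non-Asymptotic Analysis of Monte Carlo Tree Search. In *SIGMETRICS*.

Weber, R. 1992. On the Gittins Index for Multiarmed Bandits. *Annals of Applied Probability*, 2(4): 1024–1033.

Williams, D. 1991. *Probability with Martingales*. Cambridge University Press.
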